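# One Channel Suffices for Two-Layer Group CNNs Exactly on Non-Compact Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumagai and Sannai convert a fully-connected network into a group convolutional neural network (CNN) with one channel per neuron. Their universal two-layer CNNs therefore have unboundedly many channels. We determine how far this number can be reduced. For proper actions of a non-compact group, two layers and a single hidden channel are universal, for every Lipschitz non-polynomial activation. For a compact group, no bounded number of channels is universal, for any continuous activation.

Quantitatively, $N$ channels with $m$ filter positions each attain the Monte Carlo rate of $Nm$ free neurons, and this is optimal up to logarithms. On translation groups, among others, one-channel conversion also holds in $L^p$ for every $p>1$. It fails for $p=1$ on every infinite discrete group.

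## 1 Introduction

A two-layer CNN applies several filters to its input, passes the results through an activation, filters them again and adds them up. Its expressive power is usually attributed to the number of these parallel channels. The conversion theorem of Kumagai and Sannai (2020, Theorem 9) follows this view: each neuron of a fully-connected network (FNN) becomes one channel. Their universal approximation theorem for non-compact groups (Theorem 14) consequently uses more channels as the error decreases.

We show that non-compactness makes the additional channels unnecessary. A compact set of signals vanishing at infinity is essentially confined to a compact region. One filter can therefore hold all the neurons at widely separated positions, and a second filter can collect their outputs.

The difficulty comes from weight sharing. The collecting filter is applied at every position, so it also pairs each neuron with the output weights of the other neurons. We call these unwanted outputs *echoes*. Our constructions suppress the echoes, and our last lower bound shows that one channel cannot remove them.

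### 1.1 Related Works

**Universal approximation for equivariant maps.** Besides the work above, universality of group CNNs is treated by Petersen and Voigtlaender (2020), Yarotsky (2022) and Sonoda et al. (2022). Pacini et al. (2025) study the role of depth, and Siegel et al. (2026) prove approximation rates. In these results the depth or the number of channels is allowed to grow.

**Networks with few channels.** Lin et al. (2022) obtain universality with one or two channels on periodic grids, at unbounded depth. Maiorov and Pinkus (1999) bound both the depth and the width of an FNN, using a specially constructed activation.

The closest construction to ours is that of Zhou (2020), who concatenates the weight vectors of an FNN into one long filter. His networks have position-dependent biases and a dense readout, so they are not equivariant and have no echoes. Time multiplexing through one nonlinear node also appears in reservoir computing (Appeltant et al., 2011). We know of no earlier equivariant universality theorem that bounds both depth and channels for a standard activation.

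**Nonlinear systems.** On $\mathbb Z$ or $\mathbb R$, a one-channel two-layer CNN is a Wiener–Hammerstein cascade. The classical approximation theorems use arbitrarily many parallel cascades (Palm, 1979; Korenberg, 1991). Our result shows that one cascade, with non-causal filters, suffices on compact sets of transient signals.

### 1.2 Paper Organization and Contributions

Section 2 defines the networks and shows that a single bias value suffices. Section 3 gives conversion theorems with few channels, in the supremum norm and in $L^p$. Section 4 contains the main result: the least number of channels for two-layer universality is one for non-compact groups and infinite for compact groups. Section 5 bounds the necessary filter size from below, and Section 6 lists what remains open. The proofs are in the appendices.

## 2 Two-Layer Networks on Groups

### 2.1 Preliminaries

**Spaces and actions.** The group $G$ and the non-empty spaces $\mathcal S,\mathcal T$ are locally compact, $\sigma$-compact and Hausdorff. We write $dg$ for a left Haar measure. The actions of $G$ on $\mathcal S$ and $\mathcal T$ are continuous and *proper*, which means that
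$$\Gamma_K:=\{g\in G: gK\cap K\neq\emptyset\}$$
is compact for every compact $K$. Note that $\Gamma_K=\Gamma_K^{-1}$. The spaces $G/H\times\mathcal B$ in condition (C1) of Kumagai and Sannai carry proper actions when $H$ is compact.

**Signals.** We write $\mathcal C_0$ for continuous functions vanishing at infinity, with the supremum norm, and $\mathcal C_c$ for those of compact support. The group acts by $(gx)(s)=x(g^{-1}s)$. A map $F$ is *equivariant* if $F[gx]=gF[x]$. We fix an invariant Radon measure $\nu$ on $\mathcal S$ with full support and put $\langle w,x\rangle=\int wx\,d\nu$.

### 2.2 Fully-connected and Group Convolutional Networks

**Definition 1 (CNN with $N$ Channels).** A two-layer $G$-CNN with $N$ channels and activation $\rho$ is a map
$$\Phi[x](t)=\sum_{j=1}^N\int_G v_j(g^{-1}t)\,\rho\big(\langle gu_j,x\rangle+b_j\big)\,dg+\beta(t),\tag{1}$$
where $u_j\in\mathcal C_c(\mathcal S)$, $v_j\in\mathcal C_c(\mathcal T)$, $b_j\in\mathbb R$, and $\beta$ is continuous and invariant.

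This consists of two biased $G$-convolutions in the sense of Kumagai and Sannai, with hidden index set $G\times[N]$. We place the channels on $G$ because the kernel $u(g^{-1}s)$ descends to $G/H$ only if $u$ is $H$-invariant.

Given a bias $b$, put
$$\sigma(y):=\rho(y+b)-\rho(b),\qquad h_u[x](g):=\sigma(\langle gu,x\rangle).$$
Replacing $\rho(\cdot+b)$ by $\sigma$ in (1) only changes $\beta$.

**Definition 2 (FNNs and Tapped Networks).** An FNN with bias $b$ is a map
$$\phi[x]=\sum_{i=1}^J\alpha_i\,\sigma(\langle w_i,x\rangle),\qquad \alpha_i\in\mathbb R^q,\quad w_i\in\mathcal C_c(\mathcal S).\tag{2}$$
It generates the equivariant map $\phi^G[x](g):=\phi[g^{-1}x]$. A *tapped network* with $N$ channels is a map
$$\Psi[x](g)=\sum_{j=1}^N\sum_{k=1}^m a_{jk}\,h_{u_j}[x](gz_k^{-1}),\qquad a_{jk}\in\mathbb R^q,\quad z_k\in G.\tag{3}$$

The map $\phi^G$ is a tapped network with $J$ channels, and it is the usual conversion of $\phi$. For discrete $G$, tapped networks have the form (1). In general their second filters are finite sums of point masses. On a compact set of inputs with a common compact support, mollifying these masses changes the output arbitrarily little in every $L^p$ norm.

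All neurons placed in one channel must share their bias. The next lemma shows that this loses nothing. It is known for analytic and for smooth activations (Hornik, 1993; Pinkus, 1999). We need it without smoothness.

**Lemma 3 (Single Bias).** *Let $\rho$ be Lipschitz and non-polynomial. There is $b\in\mathbb R$ such that the functions $t\mapsto\sigma(\lambda t)$, $\lambda\in\mathbb R$, span a dense subspace of $\{f\in\mathcal C([-1,1]):f(0)=0\}$.*

The proof is in Appendix A.

## 3 Conversion Theorems with Few Channels

In this section $\rho$ is $L$-Lipschitz and $\phi$ is an FNN (2). We put
$$A=\sum_i\|\alpha_i\|_\infty,\qquad W=\max_i\|w_i\|_{L^1(\nu)}.$$
The set $E$ is a compact subset of the unit ball of $\mathcal C_0(\mathcal S)$. A compact set $K$ contains the supports of all $w_i$ and all $x\in E$, and $\Gamma:=\Gamma_K$.

### 3.1 Conversion in the Supremum Norm

Let $\mathcal N(\eta)$ be the least size of an $\eta$-dense subset of the compact set $\Gamma\cdot E$.

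**Theorem 4 (Conversion with $N$ Channels).** *Let $z_1,\dots,z_m\in G$ be such that the sets $z_k\Gamma$ are pairwise disjoint. For every $N\ge1$ and $\eta>0$ there is a tapped network (3) with*
$$\sup_{x\in E}\|\Psi[x]-\phi^G[x]\|_\infty\le ALW\left(5\eta+9\sqrt{\frac{\log\big(7qm^2\mathcal N(\eta)\big)}{Nm}}\right).\tag{4}$$
*Its filters are $u_j=\sum_k z_kw_{jk}$ with $w_{jk}\in\{0,w_1,\dots,w_J\}$, and $\sum_{j,k}\|a_{jk}\|_\infty\le2A$.*

The proof is in Appendix B. It uses Maurey's sampling argument, as in Barron (1993), arranged so that every echo has mean zero.

**Channels and filter volume.** The width $J$ does not occur in (4). Moreover, a compact set $\Omega\subset G$ contains at least $|\Omega|/|\Gamma^2|$ admissible points $z_k$, since a maximal family satisfies $\Omega\subset\bigcup_k z_k\Gamma^2$. Thus, up to a logarithm, the bound depends on the number of channels and the volume available to the filters only through their product.

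### 3.2 Conversion in $L^p$

Echoes of small amplitude could still have large total energy. A different construction rules this out.

**Theorem 5 (Conversion in $L^p$).** *Suppose that $G$ is unimodular and contains an infinite discrete cyclic subgroup. Let $q=1$.*

1. *For every $1<p\le\infty$ and $\epsilon>0$, a tapped network with one channel satisfies $\sup_{x\in E}\|\Psi[x]-\phi^G[x]\|_{L^p(G)}<\epsilon$.*
2. *If the $\alpha_i$ are rational, a tapped network with three channels equals $\phi^G$ on $E$. Hence three channels suffice for approximation in $L^1$, for all real $\alpha_i$.*

The proof, in Appendix C, arranges the neurons according to the signs of flat Littlewood polynomials. Theorem 9 shows that part 1 is false for $p=1$.

## 4 Universal Approximation Theorems with a Bounded Number of Channels

### 4.1 Non-Compact Groups

**Theorem 6 (Universal Approximation with One Channel).** *Let $G$ be non-compact, and let $\rho$ be Lipschitz and non-polynomial. Let $F:\mathcal C_0(\mathcal S)\to\mathcal C_0(\mathcal T)$ be continuous and equivariant. For every compact $E\subset\mathcal C_0(\mathcal S)$ and $\epsilon>0$, there is a two-layer $G$-CNN $\Phi$ with one channel such that*
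$$\sup_{x\in E}\|F[x]-\Phi[x]\|_\infty<\epsilon.$$
*The hidden bias depends only on $\rho$.*

The proof is in Appendix D.1.

**Applicable cases.** The theorem covers all the non-compact examples listed by Kumagai and Sannai: the translation and Euclidean groups on $\mathbb R^d$, the scaling group on $\mathbb R^d\setminus\{0\}$, and the Lorentz group on hyperbolic space. The group need not be amenable or unimodular. The input and the output may have any number of channels, or even a continuum of them.

### 4.2 Compact Groups

**Theorem 7 (No Channel Bound for Compact Groups).** *Let $G$ be compact, and let $\mathcal S$ have at least two points. There are a Lipschitz equivariant map $F:\mathcal C_0(\mathcal S)\to\mathcal C_0(\mathcal T)$ and a compact set $E$ such that, for every continuous $\rho$ and every $N$,*
$$\inf_\Phi\sup_{x\in E}\|F[x]-\Phi[x]\|_\infty>0,$$
*where $\Phi$ ranges over two-layer $G$-CNNs with $N$ channels.*

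The proof, in Appendix D.2, adapts the annihilating-polynomial argument for ridge functions (Lin and Pinkus, 1993).

**Inapplicable cases.** Theorem 6 therefore has no analogue for permutations or rotations. It also has none for periodic signals, on which translations act through a compact group. The decay of the inputs at infinity cannot simply be dropped.

## 5 Lower Bounds on the Filter Size

Let $G$ be infinite and discrete, with $\mathcal S=G\times[d]$, $\mathcal T=G$ and counting measures. For $\xi\in[-1,1]^d$, let $x_\xi$ equal $\xi$ on $\{1\}\times[d]$ and zero elsewhere. Applying a function $f$ with $f(0)=0$ at every site is equivariant, and it sends $x_\xi$ to $f(\xi)\delta_1$.

A CNN is *supported in* a finite non-empty set $Z\subset G$ if every $u_j$ is supported in $Z\times[d]$ and every $v_j$ in $Z$.

Let $\mathcal F_d$ be the class of functions $\sum_i\alpha_i\max(\langle w_i,\xi\rangle-1,0)$ with $\sum_i|\alpha_i|\le1$ and $\|w_i\|_1\le3$.

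**Theorem 8 (Optimal Exchange of Channels for Filter Size).** *There is an absolute constant $c$ with the following property. Put $M=N|Z|$ and let $d\ge c\log(2M)$. Then*
$$\frac{1}{c\sqrt M\log^3(2M)}\le\sup_{f\in\mathcal F_d}\inf_\Phi\sup_\xi\|\Phi[x_\xi]-f(\xi)\delta_1\|_\infty\le c\sqrt{\frac{d\log(2M)}{M}},$$
*where $\Phi$ ranges over two-layer ReLU CNNs with $N$ channels supported in $Z$.*

For $d$ of order $\log(2M)$, the two bounds agree up to logarithms. Thus the exponent $1/2$ in (4) cannot be improved.

The next bound concerns a single target. Let $\Delta(f)$ be the uniform distance on $[-1,1]^d$ from $f$ to the set of ridge functions $\vartheta(\langle w,\xi\rangle)$. For continuous $f$, compactness of the set of directions shows that $\Delta(f)>0$ unless $f$ is a ridge function.

**Theorem 9 (Echoes Are Unavoidable).** *Let $f$ be continuous with $f(0)=0$. Every one-channel two-layer CNN supported in $Z$, with any activation and any weights, satisfies*
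$$\sup_\xi\|\Phi[x_\xi]-f(\xi)\delta_1\|_1\ge\frac{\Delta(f)}4,\qquad \sup_\xi\|\Phi[x_\xi]-f(\xi)\delta_1\|_\infty\ge\frac{\Delta(f)}{8|Z^{-1}Z|}.$$

**Corollary 10 (Filter Radius and Growth).** *Let $G$ be finitely generated, with balls $B_R$, and let $f\in\mathcal F_d$ not be a ridge function. Consider approximating $x_\xi\mapsto f(\xi)\delta_1$ to uniform error $\epsilon\le1/2$ by a one-channel two-layer ReLU CNN supported in $B_R$. For constants $c_1,c_2>0$ independent of $\epsilon$,*
$$|B_{2R}|\ge c_1\epsilon^{-1}\ \text{ is necessary},\qquad |B_R|\ge c_2\epsilon^{-2}\log(1/\epsilon)\ \text{ is sufficient}.$$
*In particular, radius $O(\log(1/\epsilon))$ suffices if and only if $G$ has exponential growth.*

The corollary follows directly from Theorem 9 and the upper bound in Theorem 8. Both theorems are proved in Appendix E.

## 6 Conclusion

For proper actions, compactness of the group decides whether two-layer universality needs many channels. On a non-compact group one channel is enough. The number of parameters does not become bounded, because the filters grow instead, at the exchange rate of Theorem 8.

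Three questions remain open. We do not know whether two channels suffice for conversion in $L^1$. For a fixed target, Corollary 10 leaves a gap between the exponents $1$ and $2$. Finally, we have not treated actions with non-compact stabilizers.

## References

- Appeltant, L., et al. (2011). Information processing using a single dynamical node as complex system. *Nature Communications* 2, 468.
- Balister, P., Bollobás, B., Morris, R., Sahasrabudhe, J., and Tiba, M. (2020). Flat Littlewood polynomials exist. *Annals of Mathematics* 192.
- Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39.
- DeVore, R. A., and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.
- Hornik, K. (1993). Some new results on neural network approximation. *Neural Networks* 6.
- Korenberg, M. J. (1991). Parallel cascade identification and kernel estimation for nonlinear systems. *Annals of Biomedical Engineering* 19.
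- Kumagai, W., and Sannai, A. (2020). Universal approximation theorem for equivariant maps by group CNNs. arXiv:2012.13882.
- Lin, T., Shen, Z., and Li, Q. (2022). On the universal approximation property of deep fully convolutional neural networks. arXiv:2211.14047.
- Lin, V. Ya., and Pinkus, A. (1993). Fundamentality of ridge functions. *Journal of Approximation Theory* 75.
- Maiorov, V., and Pinkus, A. (1999). Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25.
- Montgomery, M. S. (1969). Left and right inverses in group algebras. *Bulletin of the AMS* 75.
- Pacini, M., Petrache, M., Lepri, B., Trivedi, S., and Walters, R. (2025). On universality of deep equivariant networks. arXiv:2510.15814.
- Palm, G. (1979). On representation and approximation of nonlinear systems, part II: discrete time. *Biological Cybernetics* 34.
- Petersen, P., and Voigtlaender, F. (2020). Equivalence of approximation by convolutional neural networks and fully-connected networks. *Proceedings of the AMS* 148.
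- Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica* 8.
- Siegel, J. W., Hordan, S., Lawrence, H., Syed, A., and Dym, N. (2026). Quantitative approximation rates for group equivariant learning. arXiv:2602.20370.
- Simon, L. (1997). Schauder estimates by scaling. *Calculus of Variations and PDE* 5.
- Sonoda, S., Ishikawa, I., and Ikeda, M. (2022). Universality of group convolutional neural networks based on ridgelet analysis on groups. arXiv:2205.14819.
- Titchmarsh, E. C. (1926). The zeros of certain integral functions. *Proceedings of the London Mathematical Society* 25.
- Yarotsky, D. (2022). Universal approximations of invariant maps by neural networks. *Constructive Approximation* 55.
- Zhou, D.-X. (2020). Universality of deep convolutional neural networks. *Applied and Computational Harmonic Analysis* 48.

## A Proof of the Single Bias Lemma

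Suppose that the conclusion fails for $b$. By the Hahn–Banach theorem, there is a non-zero signed measure $\mu$ on $[-1,1]$ with
$$\int d\mu=0,\qquad \int\rho(b+\lambda t)\,d\mu(t)=0\quad(\lambda\in\mathbb R).\tag{5}$$
The first condition is arranged by adjusting the atom at $0$. We call $\mu$ a *witness* for $b$. It is not concentrated at $0$, so by the Weierstrass theorem it has infinitely many non-zero moments.

Let $D_a$ denote push-forward by $t\mapsto at$, where $0<|a|\le1$. It preserves (5) and multiplies the $k$-th moment by $a^k$. Hence $\prod_{0\le k<n}(D_{1/2}-2^{-k})\mu$ is a witness that annihilates the polynomials of degree less than $n$. Averaging its images under $D_a$ over $a\in[1/2,1]$ keeps it non-zero and makes it absolutely continuous away from $0$.

Thus, for every $n\ge1$, there is a witness in
$$\mathcal M_n:=\{c\delta_0+\psi\,dt:\ \psi\in L^1([-1,1]),\text{ all moments of order}<n\text{ vanish}\}.$$
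This space is separable in the total variation norm.

### A.1 Activations that are polynomial on an interval

Let $\rho$ equal a polynomial $P$ on a maximal open interval. The interval has a finite endpoint, which by reflection we take to be the right one. Choose $b$ in the interval, strictly closer to this endpoint than to the other. Then $r(t)=\rho(b+t)-P(b+t)$ vanishes on $[-t_1,t_0]$ for some $t_1>t_0>0$, and $t_0\in\operatorname{supp}r$.

Suppose that $b$ has a witness. Take one in $\mathcal M_n$ with $n>\deg P$, and put $a=\max\{|t|:t\in\operatorname{supp}\mu\}$. After reflecting $\mu$, we may assume $a\in\operatorname{supp}\mu$. By (5),
$$\int_{(0,a]}r(\lambda t)\,d\mu(t)=0\qquad(0<\lambda<t_1/a).$$

As a function of $\log\lambda$, the left side is a convolution of locally integrable functions whose supports begin at $\log t_0$ and $-\log a$. Titchmarsh's theorem (1926) states that left endpoints of supports add under convolution. The support therefore begins at $\log(t_0/a)<\log(t_1/a)$, a contradiction.

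### A.2 Activations that are polynomial on no interval

Suppose that every $b$ has a witness. We prove the following.

**Claim.** *For every $n\ge1$, each open interval has a subinterval on which $\rho$ is $C^{n-1}$.*

The claim finishes the proof. For each $k\ge1$, it shows that the points near which $\rho$ is $C^k$ with $\rho^{(k)}\ne0$ form a dense open set. By Baire's theorem, some $b$ lies in all these sets. Differentiating (5) at $\lambda=0$ then shows that every moment of its witness vanishes, which is impossible.

We prove the claim by a scaling argument in the manner of Simon (1997). Put $\kappa=n-\frac12$. Let $\mathcal E(u;y,r)$ be the uniform distance on $[y-r,y+r]$ from $u$ to the polynomials of degree less than $n$.

*Step 1.* For every non-zero $\mu\in\mathcal M_n$ there is an integer $R=R(\mu)\ge1$ with the following property. No continuous $u$ with $\mathcal E(u;0,1)=1$ satisfies
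$$\mathcal E(u;y,r)\le2^{\kappa+1}\max(r^{1/2},r^\kappa),\qquad \Big|\int u(y+rt)\,d\mu(t)\Big|\le\frac{\mathcal E(u;y,r)}R\tag{6}$$
for all $[y-r,y+r]\subset[-R,R]$.

Otherwise, choose such a function $u_R$ for every $R$, and subtract a polynomial of degree less than $n$ so that $|u_R|\le1$ on $[-1,1]$. Fix $r\ge1$. For $R\ge r$, the best approximating polynomials on $[-r,r]$ are uniformly bounded on $[-1,1]$, hence on $[-r,r]$. So the $u_R$ are uniformly bounded there. The first inequality in (6), applied on short intervals, puts them arbitrarily close to bounded finite-dimensional families of piecewise polynomials. They are therefore totally bounded on $[-r,r]$.

A subsequence converges locally uniformly to some $u$ with $\mathcal E(u;0,1)=1$ and $\int u(y+rt)\,d\mu(t)=0$ for all $y$ and all $r>0$. Choose $k$ such that the $k$-th moment of $\mu$ is non-zero. Mollifying $u$ and differentiating $k$ times at $r=0$ shows that $u$ is a polynomial. Since $\mathcal E(u;0,r)=O(r^\kappa)$ as $r\to\infty$, its degree is less than $n$. This contradicts $\mathcal E(u;0,1)=1$.

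*Step 2.* By separability, countably many of the open balls with centre $\mu$ and radius $1/R(\mu)$ cover $\mathcal M_n\setminus\{0\}$. By Baire's theorem, any given open interval has a bounded open subinterval $I$ in which the points with a witness in one fixed ball are dense. Let $\mu$ be the centre of this ball and $R=R(\mu)$. Subtracting the witness from $\mu$ gives
$$\Big|\int\rho(b+st)\,d\mu(t)\Big|\le\frac{\mathcal E(\rho;b,s)}R\qquad(s>0)\tag{7}$$
at these points. By continuity, (7) holds for all $b\in I$.

*Step 3.* Let $\delta(b)$ be the distance from $b$ to $\mathbb R\setminus I$. For $\tau>0$ put
$$Q_\tau=\sup_{b\in I,\ 0<s\le\delta(b)}\frac{\delta(b)^\kappa\,\mathcal E(\rho;b,s)}{s^\kappa+\tau s^{1/2}}.$$
This number is positive, and it is finite because $\rho$ is Lipschitz. Choose $(b,s)$ at which the quotient exceeds $Q_\tau/2$.

Suppose that $2Rs\le\delta(b)$. Then $\delta(b+sy)\ge\delta(b)/2\ge Rs$ for $|y|\le R$. By the definition of $Q_\tau$ and (7), the function $u(t)=\rho(b+st)/\mathcal E(\rho;b,s)$ satisfies (6), contrary to Step 1.

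Hence $\delta(b)<2Rs$, and so $Q_\tau\le2(2R)^\kappa\sup_I|\rho|$. Letting $\tau\to0$ gives $\mathcal E(\rho;b,s)=O(s^\kappa)$, uniformly for $b$ in a smaller interval. The $n$-th differences of $\rho$ with step $s$ are then $O(s^{n-1/2})$ there. By the standard characterization of Hölder classes (DeVore and Lorentz, 1993), $\rho$ is $C^{n-1}$ on that interval. ∎

## B Proof of Theorem 4

**Superposition.** If $w$ and $x$ are supported in $K$, then $\langle gw,x\rangle=0$ for $g\notin\Gamma$. Also, $gz_l\in\Gamma$ is equivalent to $g^{-1}\in z_l\Gamma$, which holds for at most one $l$. Since $\sigma(0)=0$, any filters $w'_l$ supported in $K$ satisfy
$$h_{\sum_lz_lw'_l}[x](g)=\sum_lh_{w'_l}[x](gz_l)\qquad(x\in E).\tag{8}$$

**Sampling.** We may assume that $ALW>0$ and that all $\alpha_i\ne0$. Let a random pair $(a,w)$ take each of the two values
$$\Big(\frac{2A\alpha_i}{\|\alpha_i\|_\infty},\,w_i\Big),\qquad\Big(-\frac{2A\alpha_i}{\|\alpha_i\|_\infty},\,0\Big)$$
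with probability $\|\alpha_i\|_\infty/(2A)$, for $i=1,\dots,J$. Then
$$\mathbb E\,a=0,\qquad \mathbb E\big[a\,h_w[x]\big]=\phi^G[x].$$
Put $M=Nm$. Take independent copies $(\tilde a_{jk},w_{jk})$, and set $a_{jk}=\tilde a_{jk}/M$ and $u_j=\sum_kz_kw_{jk}$.

**The error at one point.** Fix $x\in E$, $g\in G$ and an output coordinate. For each $k$ there is at most one index $\pi(k)$ with $gz_k^{-1}z_{\pi(k)}\in\Gamma$. By (8),
$$\Psi[x](g)=\frac1M\sum_{j,k}\tilde a_{jk}\,h_{w_{j\pi(k)}}[x]\big(gz_k^{-1}z_{\pi(k)}\big),$$
where terms with $\pi(k)$ undefined are omitted. Each summand is bounded by $2ALW$.

If $g\in\Gamma$, then $\pi(k)=k$ for all $k$. The summands are independent with mean $\phi^G[x](g)$. By Hoeffding's inequality, the error exceeds $2ALWs$ with probability at most $2e^{-Ms^2/2}$.

If $g\notin\Gamma$, then $\phi^G[x](g)=0$ and $\pi$ has no fixed point. Consider the graph with edges $\{k,\pi(k)\}$. Every subgraph has at most as many edges as vertices, so the graph is 3-colourable. Fix a colour class and condition on the samples whose index $k$ lies outside it. The summands of this class are then independent and centred, because their factors $h$ are determined. Hoeffding's inequality applies to each of the three classes.

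In both cases, the error exceeds $6ALWs$ with probability at most $6e^{-Ms^2/2}$.

**Uniformity.** The values $\Psi[x](g)$ and $\phi^G[x](g)$ depend only on $y=g^{-1}x$. Both vanish unless $y$ belongs to
$$Y=\bigcup_{k,l}z_k^{-1}z_l\,\Gamma\cdot E.$$
This set has an $\eta$-dense subset with at most $m^2\mathcal N(\eta)$ points. Take $s^2=2\log(7qm^2\mathcal N(\eta))/M$. A union bound gives a sample whose error is at most $6ALWs$ at all these points, in every coordinate.

Let $y,y'\in Y$ with $\|y-y'\|_\infty\le\eta$. For fixed $k$, the support of each of them meets at most one of the sets $z_k^{-1}z_lK$. Hence $|\langle z_k^{-1}u_j,y-y'\rangle|\le2W\eta$. The values of $\Psi$ therefore differ by at most $4ALW\eta$, and those of $\phi$ by at most $ALW\eta$. Since $6\sqrt2<9$, this proves (4). ∎

## C Proof of Theorem 5

For a Laurent series in $\zeta$, we write $\|\cdot\|_p$ for the $\ell^p$ norm of its coefficients. A *layout* is a tuple $(P_1,\dots,P_J)$ of Laurent polynomials with coefficients in $\{0,1\}$ and pairwise disjoint supports.

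Passing to a power of a generator of the cyclic subgroup, choose $\gamma\in G$ such that the sets $\gamma^n\Gamma$, $n\in\mathbb Z$, are disjoint. Put $(Rh)(g)=h(g\gamma)$. A layout defines the filter
$$u=\sum_i\sum_{n\in\operatorname{supp}P_i}\gamma^nw_i.$$
By (8), for every real Laurent polynomial $v$, the one-channel tapped network $v(R)h_u$ satisfies
$$v(R)h_u[x]=\sum_i(vP_i)(R)\,h_{w_i}[x].\tag{9}$$
The translates $R^nh_{w_i}[x]$ have disjoint supports, and they have equal $L^p$ norms by unimodularity. Therefore
$$\|v(R)h_u[x]-\phi^G[x]\|_{L^p}\le LW|\Gamma|^{1/p}\sum_i\|vP_i-\alpha_i\|_p.$$

### C.1 One channel

Fix $p>1$. Call a real tuple $\alpha$ *attainable* if $\max_i\|vP_i-\alpha_i\|_p$ can be made arbitrarily small. It suffices to show that every tuple is attainable.

**The pair $(1,-1)$.** Balister et al. (2020) prove that there is $c>0$ such that, for every $n\ge3$, some polynomial $D=\sum_{0\le i<n}\pm\zeta^i$ satisfies $|D|\ge c\sqrt n$ on the unit circle. Expand $1/D=\sum_{j\in\mathbb Z}\omega_j\zeta^j$ on that circle. The $\omega_j$ are real. Parseval's identity for $1/D$ and $D'/D^2$ gives
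$$\sum_j\omega_j^2\le\frac1{c^2n},\qquad\sum_jj^2\omega_j^2\le\frac n{c^4}.$$
The Cauchy–Schwarz inequality with weights $1+j^2/n^2$ yields $\|1/D\|_1=O(1)$. Since $\|1/D\|_\infty\le\|1/D\|_2\to0$, we obtain $\|1/D\|_p\to0$ as $n\to\infty$.

Put
$$U=\sum_{0\le i<n}\zeta^i,\qquad U_\pm=\frac{U\pm D}2,\qquad B=\frac1r\sum_{0\le i<r}\zeta^i,\qquad \tilde v=\frac{2(1-B)}D.$$
The pair $(U_+,U_-)$ is a layout, and $\tilde vU_\pm=(1-B)U/D\pm(1-B)$. From $\|(1-\zeta^i)U\|_1\le2i$ we get $\|(1-B)U\|_1\le r$. Hence
$$\|\tilde vU_\pm\mp1\|_p\le r\,\|1/D\|_p+r^{1/p-1}.$$
Choose $r$ large, then $n$ large, and then truncate the absolutely summable series $\tilde v$. This shows that $(1,-1)$ is attainable.

**Doubling.** Let $(P_i)$ and $v$ approximate $\alpha$. If the integer $t$ exceeds the diameter of $\bigcup_i\operatorname{supp}P_i$, the polynomials $P_i(\zeta)U_\pm(\zeta^t)$ form a layout. With the second filter $v(\zeta)\tilde v(\zeta^t)$, the error against $\pm\alpha_i$ is at most
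$$\|vP_i-\alpha_i\|_p+\|vP_i\|_1\,\|\tilde vU_\pm\mp1\|_p.$$
We may choose $\tilde v$ and $U_\pm$ after $v$ and the $P_i$. Thus $(\alpha,-\alpha)$ is attainable whenever $\alpha$ is.

**General tuples.** Attainability is preserved by permuting or deleting entries, by replacing two entries with their sum, by scaling, and by taking limits. Doubling supplies arbitrarily many entries $1$ and $-1$. Hence all integer tuples are attainable, and then so are all real tuples.

### C.2 Three channels

After scaling and repeating neurons, we may assume that all $\alpha_i=\pm1$. Put
$$P_i=\zeta^{2^i},\qquad v=\sum_k\alpha_k\zeta^{-2^k},\qquad Q_i^\pm=\sum_{k\ne i,\ \alpha_k=\pm1}\zeta^{2^i-2^k}.$$
The differences $2^i-2^k$ with $i\ne k$ are distinct, so $(P_i)$, $(Q_i^+)$ and $(Q_i^-)$ are layouts. They satisfy $vP_i-Q_i^++Q_i^-=\alpha_i$. By (9), three channels with these layouts and with second filters $v$, $-1$ and $1$ compute $\phi^G$ exactly. ∎

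## D Proofs of Theorems 6 and 7

### D.1 Proof of Theorem 6

By rescaling the input, we may assume that $E$ lies in the unit ball. Take $b$ from Lemma 3. We use repeatedly that the members of a compact subset of $\mathcal C_0$ are uniformly small outside a compact set. Also, $F[0]=0$, because $F[0]$ is invariant and no orbit is relatively compact.

**Step 1: finitely many outputs.** Choose a compact $K_{\mathcal T}\subset\mathcal T$ outside which $|F[x]|\le\epsilon$ for all $x\in E$. For $\psi\in\mathcal C_c(\mathcal T)$, the function $\bar\psi(t)=\int\psi(g^{-1}t)\,dg$ is continuous and invariant. Choose $\psi_0\ge0$ in $\mathcal C_c(\mathcal T)$ with $\bar\psi_0\ge1$ on $K_{\mathcal T}$, and put $\psi=\psi_0/\max(1,\bar\psi_0)$. Then $\bar\psi\le1$, with equality on $K_{\mathcal T}$.

The function $(g,x,\tau)\mapsto F[g^{-1}x](\tau)=F[x](g\tau)$ is continuous on $G\times E\times\operatorname{supp}\psi$. By properness it vanishes at infinity, so it is equicontinuous in $\tau$. A partition of unity gives $\psi=\sum_{r=1}^q\psi_r$ with $\psi_r\ge0$, and points $\tau_r$, such that
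$$|F[y](\tau)-F[y](\tau_r)|\le\epsilon\qquad(y\in G\cdot E,\ \tau\in\operatorname{supp}\psi_r).$$
Define
$$f[y]=\big(F[y](\tau_r)\big)_{r\le q},\qquad \Lambda[h](t)=\sum_r\int\psi_r(g^{-1}t)\,h_r(g)\,dg.$$
The operator $\Lambda$ has norm at most one for the supremum norms. Write $f^G[x](g)=f[g^{-1}x]$. Since $F[g^{-1}x](g^{-1}t)=F[x](t)$, the function $\Lambda[f^G[x]]$ is within $\epsilon$ of $\bar\psi F[x]$. It is therefore within $2\epsilon$ of $F[x]$.

**Step 2: approximating the generator on $G\cdot E$.** The functions $\ell_w(g,x)=\langle w,g^{-1}x\rangle$, for $w\in\mathcal C_c(\mathcal S)$, belong to $\mathcal C_0(G\times E)$. So do the coordinates of $f[g^{-1}x]$. Extend all of them by zero to the one-point compactification, and assign the zero signal to the point at infinity.

If all $\ell_w$ agree at two points, the corresponding signals $g^{-1}x$ agree, because $\nu$ has full support. The values of $f$ then agree too. By the Stone–Weierstrass theorem, each coordinate of $f$ is a uniform limit of polynomials in the $\ell_w$ without constant term.

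By polarization, these polynomials are linear combinations of powers $\ell_w^k$ with $k\ge1$ and $|\ell_w|\le1$. Lemma 3 now gives an FNN $\phi$ of the form (2) with $\|f-\phi\|_\infty\le\epsilon$ on $G\cdot E$. We may assume that $ALW>0$, since otherwise $\phi=0$.

**Step 3: conversion.** Put $\eta=\epsilon/(ALW)$, and make the following choices in order.

1. Choose $\chi\in\mathcal C_c(\mathcal S)$ with $0\le\chi\le1$ and $\|x-\chi x\|_\infty\le\eta$ on $E$. Let $K$ be a compact set containing the supports of $\chi$ and of the $w_i$.
2. Choose $m$ so that the square root in (4), for $N=1$ and the input set $\chi E$, is at most $\eta$.
3. Choose a compact $K'\supset K$ outside which $|x|\le\eta/m$ for all $x\in E$.
4. Choose $z_1,\dots,z_m$ so that the sets $z_k\Gamma_{K'}$ are disjoint. This is possible because $G$ is non-compact.

Theorem 4 gives a one-channel tapped network $\Psi$, with first filter $u$, such that $\|\Psi[\chi x]-\phi^G[\chi x]\|_\infty\le14\epsilon$ for $x\in E$.

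For each $g$, at most one of the sets $gz_kK$ meets $K'$. Hence
$$|\langle gu,x-\chi x\rangle|\le W\eta+mW\cdot\eta/m=2W\eta.$$
Replacing $\chi x$ by $x$ therefore changes $\Psi$ by at most $4\epsilon$. It changes $\phi^G$ by at most $\epsilon$. Altogether, $\Phi=\Lambda\circ\Psi$ is within $22\epsilon$ of $F$ on $E$.

Finally, substitute $g\mapsto gz_k$ in the $k$-th term of $\Lambda\circ\Psi$. This multiplies the Haar measure by a constant $c_k>0$. Thus $\Phi$ has the form (1) with $N=1$ and
$$v=\sum_{k,r}c_k\,(a_{1k})_r\,z_k\psi_r\in\mathcal C_c(\mathcal T).$$
Since $\epsilon$ was arbitrary, the theorem follows. ∎

### D.2 Proof of Theorem 7

Take a compact invariant subset of $\mathcal S$ with at least two interior points. The continuous functions supported in it form a representation of dimension at least two, which contains a non-zero invariant function. By the Peter–Weyl theorem, it has a finite-dimensional subspace $V=V_1\oplus V_2$, where $V_1$ and $V_2$ are non-zero, invariant and orthogonal in $L^2(\nu)$.

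Let $\Pi$ be the orthogonal projection onto $V$, and let $|\cdot|$ be the Euclidean norm on $V$. The map $\Pi$ is defined and bounded on $\mathcal C_0(\mathcal S)$. Choose $t_0\in\mathcal T$ and an invariant $\theta\in\mathcal C_c(\mathcal T)$ with $\theta(t_0)=1$. Put
$$F[x]=e^{-|\Pi x|^2}\,\theta,\qquad E=\{x\in V:|x|\le1\}.$$
This map is Lipschitz and equivariant.

Given a network (1), write $\Pi u_j=p_j+p_j'$ with $p_j\in V_1$ and $p'_j\in V_2$. Choose a unit vector $(c_j,c_j')\in\mathbb R^2$ with $c_j|p_j|^2+c_j'|p_j'|^2=0$. Put $D_j=c_j\nabla_1^2+c_j'\nabla_2^2$, where $\nabla_i^2$ is the Laplacian of $V_i$.

The group preserves the norms of both components. So, for every $g$, the operator $D_j$ annihilates $x\mapsto\rho(\langle gu_j,x\rangle+b_j)$ as a distribution on $V$. Consequently $D_1\cdots D_N$ annihilates $x\mapsto\Phi[x](t_0)$.

Suppose that a sequence of $N$-channel networks converges to $F$ on $E$. Along a subsequence, all the unit vectors $(c_j,c_j')$ converge. The limit is a non-zero differential operator with constant coefficients that annihilates $e^{-|x|^2}$ on the open unit ball. By analyticity it does so on all of $V$. This is impossible, because the Fourier transform of a Gaussian has no zeros. ∎

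## E Proofs of the Bounds on the Filter Size

### E.1 Proof of Theorem 8

**Upper bound.** Apply Theorem 4 with $b=-1$ and $K=\{1\}\times[d]$. Then $\Gamma=\{1\}$, so the $z_k$ may be taken to be the elements of $Z$. The resulting network is supported in $Z$. We have $ALW\le3$ and $\mathcal N(\eta)\le(1+1/\eta)^d$. Take $\eta=M^{-1/2}$.

**Lower bound.** We use a standard count of sign patterns. Let $k$ be the least positive integer with $2^k>3M(k+1)^2$. Then $k=O(\log(2M))$ and $2^k\le6Mk^2$. For large $c$ we have $d\ge k+1$. Consider the $2^k$ inputs $\xi=(1,s,0,\dots,0)$ with $s\in\{-1,1\}^k$.

The value $\Phi[x_\xi](1)$ is a two-layer ReLU network in $s$ with at most $M$ neurons. By Sauer's lemma, a linear space of functions of dimension $r$ has at most $(2^k+1)^r$ positivity patterns on these inputs. Each neuron therefore has at most $(2^k+1)^{k+1}$ possible active sets. Once these are fixed, the output lies in a space of dimension at most $M(k+1)+1$. The number of output patterns is thus at most
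$$(2^k+1)^{2M(k+1)+1}\le2^{3M(k+1)^2}<2^{2^k}.$$
Hence some $\varsigma:\{-1,1\}^k\to\{-1,1\}$ is the sign pattern of no such network.

For $I\subset[k]$, the parity $\prod_{i\in I}s_i$ is a function of $t=\frac1k\sum_{i\in I}s_i$. Linear interpolation writes it as
$$\pm1+\sum_{0\le j<|I|}c_j\,\rho(t-t_j),\qquad |c_j|\le2k,\quad|t_j|\le1.$$
On our inputs, $1=\rho(2\xi_1-1)$ and $\rho(t-t_j)=\rho(t+(1-t_j)\xi_1-1)$. Each parity therefore agrees there with a member of $3k^2\mathcal F_d$.

The Fourier coefficients of $\varsigma$ have absolute sum at most $2^{k/2}$. So $\varsigma/(3k^22^{k/2})$ agrees on these inputs with some $f\in\mathcal F_d$. For this $f$, every network has error at least
$$\frac1{3k^22^{k/2}}\ge\frac1{3\sqrt6\,k^3\sqrt M}.\qquad∎$$

### E.2 Proof of Theorem 9

Define $\sigma$ using the bias of the given network. Then
$$\Phi[x_\xi]=\Phi[0]+h_\xi*v,\qquad h_\xi(g)=\sigma\big(\langle u(g^{-1},\cdot),\xi\rangle\big),$$
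where $\Phi[0]$ is a constant function. Put
$$e_\xi=h_\xi*v-f(\xi)\delta_1,\qquad\theta=\sup_\xi\|e_\xi\|_1.$$
We first show that $\theta\ge\Delta(f)/4$.

The case $f=0$ is trivial. Otherwise, scale $f$ and $v$ so that $f(\xi_0)=\max|f|=1$ for some $\xi_0$. Then $\Delta(f)\le1$, so we may assume $\theta\le1/2$. The element $\delta_1+e_{\xi_0}$ has an inverse $r\in\ell^1(G)$ with $\|r\|_1\le2$, and $(r*h_{\xi_0})*v=\delta_1$.

Kaplansky's theorem (see Montgomery, 1969) states that, for every discrete group $G$, a one-sided inverse in $\ell^1(G)$ is two-sided. Hence $v*r*h_{\xi_0}=\delta_1$. Multiplying on the left by $h_\xi$ gives $h_\xi=(f(\xi)\delta_1+e_\xi)*r*h_{\xi_0}$, and so
$$h_\xi-f(\xi)h_{\xi_0}=\big(e_\xi-f(\xi)e_{\xi_0}\big)*r*h_{\xi_0}.$$
The right side has supremum norm at most $4\theta\|h_{\xi_0}\|_\infty$.

The function $h_{\xi_0}$ is non-zero and finitely supported. At a point $g$ where its modulus is largest,
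$$\Big|\frac{h_\xi(g)}{h_{\xi_0}(g)}-f(\xi)\Big|\le4\theta\qquad\text{for all }\xi.$$
The quotient is a ridge function of $\xi$, so $\Delta(f)\le4\theta$.

If the $\ell^1$ error is finite, then $\Phi[0]=0$ because $G$ is infinite, and the error equals $\theta$. This gives the first inequality.

If the uniform error is $\epsilon$, then $|\Phi[0]|\le\epsilon$, and hence $\|e_\xi\|_\infty\le2\epsilon$. Since $e_\xi$ is supported in $Z^{-1}Z$, we have $\theta\le2\epsilon|Z^{-1}Z|$. This gives the second inequality. ∎
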